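# Provenance Circuits for Recursive Queries on Treelike Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** On instances of bounded treewidth, Amarilli, Bourhis and Senellart construct two kinds of provenance circuits in linear time: Boolean circuits for guarded second-order (GSO) queries, and circuits over arbitrary commutative semirings for unions of conjunctive queries. We prove a common generalization that allows recursion. Fix a query built from GSO-definable sums of products, joins, unions, projections, and nested parameter-free transitive closures of binary relations. On instances of bounded treewidth, a circuit for its provenance series can be built in linear time, with bounded treewidth and logarithmic depth. Closures introduce Kleene-star gates, which disappear over absorptive semirings.

For nonlinear recursion on guarded tuples, as in monadic Datalog, we determine the absorptive semirings over which the linear bound persists: exactly those satisfying an identity $x^p=x^{p+1}$. Over every other absorptive semiring, including the tropical one, a single three-rule program needs circuits of size $\Omega(n^{2-\varepsilon})$ on instances with $n$ facts whose treewidth depends only on $\varepsilon$. Over all absorptive semirings, size $O(n^2)$ suffices for this form of recursion on bounded treewidth, and $n(\log n)^{O(1)}$ suffices on bounded pathwidth.

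## 1 Introduction

Courcelle's theorem [Cou90] evaluates a fixed monadic second-order (MSO) query in linear time on *treelike* instances, meaning instances of bounded treewidth. Amarilli, Bourhis and Senellart [ABS15] showed that linear time also suffices to record how the answer depends on the input facts. For a GSO query, they build a Boolean circuit of bounded treewidth that recognizes the satisfying subinstances. For a union of conjunctive queries (UCQ), they build a circuit for the provenance polynomial [GKT07], which can then be evaluated in any commutative semiring.

However, neither construction gives the semiring provenance of a recursive query. The first forgets multiplicities. The second needs a bound on the number of times a derivation uses a fact, and [ABS15] observes that no such bound exists for a simple guarded Datalog program. That paper leaves open how to go beyond UCQs, and suggests that Boolean and general provenance may then behave differently. For Datalog over absorptive semirings, the general method is to ground the program and unroll the iteration [DMRT14, FKR25, FIK+26]. This gives quadratic circuits even from a grounding of linear size.

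Our first contribution (Sections 3 and 4) extends the linear-time theorem to a language that we call *rational queries*. It includes the Boolean provenance of GSO, the polynomial provenance of UCQs, regular queries with nested transitive closures, and linear frontier-guarded Datalog. In particular, it includes the program that [ABS15] gives as an obstacle. Our circuits, which may have star gates, capture the full provenance series. They have bounded treewidth and logarithmic depth.

We then turn in Section 5 to nonlinear recursion on guarded tuples. The same bounds hold, without star gates, over every naturally ordered semiring satisfying an identity $x^p=x^{p'}$ with $p<p'$. For absorptive semirings, we prove that this condition is also necessary. Whenever it fails, a fixed monadic program needs circuits whose size exponent tends to 2 as the treewidth bound grows. This lower bound is unconditional and puts no restriction on the depth or treewidth of the circuit. It confirms the difference suggested in [ABS15]. We also show that near-linear size is achievable over all absorptive semirings on instances of bounded pathwidth.

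Section 6 gives some consequences. Complete proofs are in the appendix.

## 2 Preliminaries

An *instance* $I$ is a nonempty finite set of facts over a fixed signature $\sigma$. Its treewidth and pathwidth are those of its Gaifman graph. GSO extends first-order logic with quantification over sets of *guarded* tuples, whose entries occur together in a fact. Queries are constant-free. All bounds are in data complexity: constants may depend on the query, the width bound and the semiring.

Semirings are commutative. A semiring is *naturally ordered* if the relation $a\le b\iff\exists c\ (a+c=b)$ is antisymmetric. Such a semiring is:

- *$\omega$-continuous* if increasing sequences have suprema, and both operations preserve them;
- *absorptive* if $1+x=1$ for all $x$;
- *periodic* if there are $1\le p<p'$ such that $x^p=x^{p'}$ for all $x$.

Finite naturally ordered semirings and bounded distributive lattices are periodic. The *tropical semiring* $(\mathbb N\cup\{\infty\},\min,+)$ and the Viterbi semiring $([0,1],\max,\times)$ are absorptive but not periodic. Powers decrease in an absorptive semiring, so it is periodic exactly when it satisfies some identity $x^p=x^{p+1}$.

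For a finite variable set $X$, let $\mathbb S=\mathbb N^\infty[[X]]$ be the $\omega$-continuous semiring of power series with coefficients in $\mathbb N\cup\{\infty\}$. We write $a^*=\sum_{j\ge0}a^j$, for series and for square matrices. The *provenance* of a Datalog program is the sum, over the proof trees of its goal, of the product of the variables of their leaves. It is given by the least solution in $\mathbb S$ of the grounded rules [GKT07].

Let $K$ be $\omega$-continuous, absorptive or periodic, and let $\nu:X\to K$. The *value* $\nu(f)$ of a series is the supremum of the values of the polynomials $g\in\mathbb N[X]$ with $g\le f$. In the absorptive case, this supremum is attained by the sum of the finitely many minimal monomials of $f$. In the periodic case, it is attained because any $s$ elements generate a subsemiring of size bounded in terms of $s$ and $p'$. Indeed, exponents can be reduced below $p'$, and coefficients below $2^{p'}$.

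In all three cases, $\nu$ is a homomorphism preserving suprema of increasing sequences. The star specializes to $1$ in an absorptive semiring. In a periodic semiring, it specializes to $1+a+\dots+a^c$, where $c$ depends only on $K$.

A *circuit* is acyclic and has input gates, constants $0$ and $1$, and binary $+$ and $\times$ gates. A *star circuit* may also have unary $*$ gates. Size is the number of gates. A circuit *computes $f$ over $K$* if its output is $\nu(f)$ under every valuation $\nu:X\to K$.

## 3 Provenance for Recursive Queries

We use one language for both logical conditions and multiplicities. Each query comes with a fixed integer $\ell$, at least the arity of $\sigma$.

**Definition 3.1.** The *objects* of $I$ are its guarded tuples of length at most $\ell$, including the empty tuple. Elements are identified with tuples of length one. The structure $\hat I$ has the objects as its domain. It has a unary relation for each $R\in\sigma$ and for each tuple length, and binary relations linking a tuple to its $j$-th entry.

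A *weighted predicate* maps objects to $\mathbb S$. Each fact $F=R(\mathbf a)$ has two variables, $x_F$ and $\bar x_F$. The *input predicates* are given by $\alpha_R(\mathbf a)=x_F$ and $\bar\alpha_R(\mathbf a)=\bar x_F$, and are zero elsewhere. The barred variables serve to record absent facts.

**Definition 3.2.** An *expression* maps assignments of objects to its free variables to values in $\mathbb S$. Expressions are built as follows.

1. Given an MSO formula $\psi(\mathbf x,Y_1,\dots,Y_r)$ on $\hat I$ and weighted predicates $P_1,\dots,P_r$, there is an *atom* with value
$$\sum_{Y_1,\dots,Y_r\,:\ \hat I\models\psi(\mathbf x,Y_1,\dots,Y_r)}\ \prod_{j=1}^r\ \prod_{o\in Y_j}P_j(o).$$
2. If $e,e'$ are expressions, so are $e+e'$, $e\cdot e'$, and $\sum_x e$ for $x$ free in $e$.
3. If $e$ has exactly two free variables $x,y$, its *closure* $e^*(x,y)$ is the star of the matrix $e(x,y)$.

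Atoms include the 0/1 value $[\psi]$ of a formula, by taking $r=0$. They also include $P(x)$, by taking $\psi$ to be $Y_1=\{x\}$.

**Definition 3.3.** A *recursive query* $q$ consists of equations $P_i(x)=e_i(x)$, for $1\le i\le m$, and an expression $e_0$ without free variables. Its *provenance* $\mathrm{Prov}(q,I)$ is the value of $e_0$ at the least solution of the equations. The query is *rational* if each $e_i$ with $i\geq1$ uses only input predicates and $P_1,\dots,P_{i-1}$.

The least solution exists because all operations are continuous. In a rational query, recursion occurs only through closures.

**Example 3.4.** Let $e(x,y)=\sum_o[o=(x,y)]\,\alpha_E(o)$, and define $f$ in the same way from another binary relation. Then
$$\sum_{x,y,z}\big(e^*(x,y)\cdot f^*(x,y)\big)^*(x,y)\cdot e^*(y,z)\cdot f^*(z,x)$$
is rational. The relation under the outer closure may have quadratically many nonzero entries, even when the instance is a path.

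We now compare with the usual languages. A *regular query* [RRV17] is a nonrecursive Datalog program that may use transitive closures of binary predicates. For provenance, we define these closures by the usual two linear rules. A Datalog program is *frontier-guarded* if each rule has a body atom containing all its head variables; monadic programs are a special case. A program is *piecewise linear* if each rule has at most one body atom that is mutually recursive with its head.

**Proposition 3.5.**

(a) *For every GSO sentence $\varphi$, a rational query without closures has provenance*
$$\sum_{J\subseteq I,\ J\models\varphi}\ \prod_{F\in J}x_F\prod_{F\in I\setminus J}\bar x_F.$$

(b) *Every regular query has the same provenance as a rational query. For UCQs, no closure is needed.*

(c) *Every frontier-guarded program has the same provenance as a recursive query. If the program is piecewise linear, the query can be chosen rational.*

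## 4 Provenance Circuits for Rational Queries

The construction works on a balanced binary tree encoding $T$ of $\hat I$, in which objects are distinct leaves. We describe the value of an expression by a weighted automaton whose weights vary from node to node and are themselves gates.

**Definition 4.1.** A *representation* with variable set $V$ gives each node $v$ of $T$ a bounded number of *states*, each with a *type* contained in $V$. States at the root have type $V$. States at leaves that are not objects have type $\emptyset$.

Each leaf state $s$ has a weight $\lambda_v(s)$. At an internal node, there is a weight $\lambda_v(s,s_1,s_2)$ whenever the type of $s$ is the disjoint union of the types of the child states $s_1,s_2$.

A *run* chooses a state at each node subject to this condition on types. Its weight is the product of its local weights. It *induces* the assignment sending each variable to the unique leaf whose type contains it. The representation maps an assignment to the total weight of the runs inducing it.

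The key step is that a bounded number of states still suffices after taking a closure.

**Lemma 4.2.** *From a representation of a binary function $f$, one can construct a representation of $f^*$ by a bounded number of traversals of $T$, adding a bounded number of $+$, $\times$ and $*$ gates at each node.*

To prove it, we turn the states into the vertices of a sparse graph whose walks simulate the possibly dense matrix $f$. We then cut each walk at its first arrivals along a path of $T$. Induction on expressions gives:

**Theorem 4.3.** *Fix $k\in\mathbb N$ and a rational query $q$. Given an instance $I$ of treewidth at most $k$, one can construct in time $O(|I|)$ a star circuit whose value in $\mathbb S$ is $\mathrm{Prov}(q,I)$. Its depth is $O(\log|I|)$, and its treewidth is bounded in terms of $k$ and $q$. It has no star gates if $q$ has no closures.*

Both constructions of [ABS15] are special cases. For GSO, use Proposition 3.5(a), read $+,\times$ as $\vee,\wedge$, and set $\bar x_F=\neg x_F$. For a monotone sentence, setting $\bar x_F=1$ instead gives a monotone circuit. For UCQs, use Proposition 3.5(b). Over absorptive or periodic semirings, star gates can be removed with the same bounds on time, depth and treewidth.

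## 5 General Recursion

**Periodic semirings.** For an arbitrary recursive query, the previous construction gives a treelike system of polynomial equations. Periodicity lets us eliminate its unknowns while keeping all degrees bounded.

**Theorem 5.1.** *Fix $k\in\mathbb N$, a recursive query $q$ and a periodic semiring $K$. Given $I$ of treewidth at most $k$, one can construct in time $O(|I|)$ a circuit computing $\mathrm{Prov}(q,I)$ over $K$, with bounded treewidth and depth $O(\log|I|)$.*

**Absorptive semirings.** Without periodicity, we can still update the unknowns in a predetermined order. Ordinary iteration gives the first bound below. A recursive schedule gives the second.

**Proposition 5.2.** *Fix $k\in\mathbb N$ and a recursive query $q$. Given $I$ with $n$ facts, a circuit computing $\mathrm{Prov}(q,I)$ over every absorptive semiring can be constructed:*

(a) *in time $O(n^2)$ if $I$ has treewidth at most $k$;*

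(b) *in time $O(n\log^c n)$ if $I$ has pathwidth at most $k$, where $c$ depends only on $k$ and $q$.*

**A lower bound.** No exponent below 2 can replace the exponent in (a) for all $k$. Let $\Pi$ be the following guarded monadic program:
$$
\begin{aligned}
S(x)&\leftarrow A(x),\\
S(x)&\leftarrow R(x,y_1,y_2,y_3),\,S(y_1),\,S(y_2),\,S(y_3),\\
\mathrm{Goal}&\leftarrow G(x),\,S(x).
\end{aligned}
$$

**Theorem 5.3.** *For every fixed integer $d\ge9$, there are arbitrarily large instances $I$ of treewidth at most $4d+3$ with the following property. Over any absorptive semiring that is not periodic, every circuit computing the provenance of $\Pi$ on $I$ has size*
$$\Omega\Big(\big(|I|/\log|I|\big)^{\,2-3/\log_2 d}\Big).$$

The instances are hierarchies in which a derivation can traverse the $d$ children of each node in any order. The multiplicities of facts record, in base three, the choices made along the way. We deduce that a small circuit cannot summarize a long stretch of a derivation separately from what precedes it. Its gates must therefore follow every possible traversal in order.

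The remaining difficulty is that one gate may work on different parts of the instance in different traversals. A bound on the influences of monotone Boolean functions shows that this saves only a constant factor per level.

**Corollary 5.4.** *For an absorptive semiring $K$, the following are equivalent.*

1. *$K$ satisfies an identity $x^p=x^{p+1}$.*
2. *Every recursive query has linear-size provenance circuits over $K$ on every class of bounded treewidth.*
3. *There is $\varepsilon>0$ such that $\Pi$ has provenance circuits of size $O(n^{2-\varepsilon})$ over $K$ on every class of bounded treewidth.*

Indeed, Theorem 5.1 gives $1\Rightarrow2$, Proposition 3.5 gives $2\Rightarrow3$, and Theorem 5.3 with large $d$ gives $3\Rightarrow1$.

## 6 Applications

**Costs and counts.** On treelike instances, a fixed regular query or piecewise linear frontier-guarded program can be evaluated with linearly many operations $+,\times,*$ in any $\omega$-continuous semiring. This gives the cost of a cheapest derivation, with each use of a fact charged separately. It also gives the number of derivations, which may be infinite.

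**Formulas.** On arbitrary graphs, transitive closure over the tropical semiring requires depth $\Omega(\log^2 n)$ and superpolynomial formulas [FKR25]. On treelike instances, unfolding the circuits of Theorem 4.3 gives polynomial-size formulas for every fixed rational query over every absorptive semiring.

**Circuits and algorithms.** The grounding of $\Pi$ has linear size. Once tropical annotations are given, an algorithm using comparisons evaluates it with $O(n\log n)$ operations [ZDK+24]. By Theorem 5.3, a circuit that works for all annotations can be larger by a factor $n^{1-\varepsilon}$, on instances of treewidth depending only on $\varepsilon$.

## 7 Related Work

**Bounded treewidth.** The Boolean construction of [ABS15] has been refined to produce d-DNNFs [ABS16] and sentential decision diagrams [KM26]. Cyclic Boolean provenance circuits for a guarded Datalog fragment, and the removal of their cycles, are studied in [ABMS17]. That is the closest antecedent of Theorem 5.1. Theorem 5.3 shows that cycle removal with linear overhead fails in the tropical semiring.

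**Weighted logics and paths.** Our operators follow weighted logics with transitive closure [BGMZ10, AMR17]. The closure-free part of Theorem 4.3 uses standard weighted-automaton constructions, in the spirit of [CM93]. Toruńczyk [Tor20] obtains linear-size circuits for nonrecursive weighted first-order queries on the larger classes of bounded expansion.

Path sums in a treelike graph are known to be efficiently computable by elimination [CIPG15, RMS21]. What Lemma 4.2 adds is a representation of the whole closure of a dense relation, which can be joined and closed again. Its first-arrival decomposition adapts Shepherdson's construction [She59]. A numerical analogue is the solution of hierarchically semiseparable systems [CGP06].

**Datalog over semirings.** Circuits for absorptive semirings originate in [DMRT14], and their size and depth are studied in [FKR25]. Frisk et al. [FIK+26] obtain tight convergence bounds over stable semirings, and show iteration to be optimal among *relaxation algorithms*. Lower bounds for fixed relaxation schedules also appear in [Epp23]. Theorem 5.3 applies to arbitrary circuits and to instances of bounded treewidth. We know of no earlier superlinear circuit lower bound for monadic Datalog on such instances.

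Its proof uses the monomial exchange method [JS82], the reverse Sauer inequality [BR95], and the classical greedy argument for words containing all permutations. The recursion in Proposition 5.2(b) resembles that of Parys [Par19].

## 8 Conclusion

Linear-time provenance on treelike instances extends to rational queries with full multiplicities, using star gates for closures. For nonlinear guarded recursion over absorptive semirings, it extends exactly when the semiring is periodic. As in [ABS15], the dependence on the query is nonelementary. We leave open the exact exponent for a fixed treewidth, and the classification of semirings that are not absorptive.

## A Proofs for Section 3

*Proof of Proposition 3.5.* Choose $\ell$ at least as large as every arity in the given sentence or program.

(a) For each $R\in\sigma$, use set variables $Y_R,Y'_R$, weighted by $\alpha_R,\bar\alpha_R$. Let $\psi$ say that each pair partitions $R$, and that the subinstance $J$ given by the $Y_R$ satisfies $\varphi$. This is MSO on $\hat I$: element quantifiers are restricted to the elements of $J$, and relation quantifiers range over sets of objects guarded in $J$. The resulting atom is the required polynomial.

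(b) Translate $R(\mathbf x)$ to $\sum_o[o=\mathbf x]\alpha_R(o)$. Translate conjunction, disjunction and existential quantification to product, sum and $\sum$, and unfold the nonrecursive predicates. Repeated variables are handled by equality brackets. Translate the transitive closure of $e$ to $\sum_z e^*(x,z)e(z,y)$. Like the two linear rules, this has one term for each nonempty walk.

(c) By induction on proof trees, the tuple of every derivable fact is an object. Use one weighted predicate for each intensional relation. A rule with body relations $B_1,\dots,B_s$ and variables $\mathbf y$ contributes
$$\sum_{\mathbf y}\sum_{o_1,\dots,o_s}[\theta]\prod_{j=1}^s B_j(o_j)$$
to the equation of its head at $x$, where an extensional $B_j$ stands for $\alpha_{B_j}$. Here $\theta$ says that $\mathbf y$ consists of elements, that $x$ is the head tuple, and that $o_j$ is the $j$-th body tuple. These are the grounded equations, with some identically zero unknowns omitted.

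If the program is piecewise linear, process its classes of mutually recursive predicates in dependency order. Within a class, the equations have the form $P_i=b_i+\sum_j M_{ij}P_j$. The $b_i$ are unary expressions and the $M_{ij}$ are binary expressions over earlier predicates, and the products are matrix products.

Simultaneous least fixpoints can be computed by successive elimination (Bekić's principle). Eliminating $P_i$ replaces it by $M_{ii}^*(b_i+\sum_{j\ne i}M_{ij}P_j)$, which preserves the form of the other equations. Matrix sums, products and stars are expressions, so the result is rational. ∎

## B Proofs for Section 4

### B.1 Encodings and passes

We use the following form of Courcelle's theorem.

**Lemma B.1.** *Given $I$ of treewidth at most $k$, one can compute in linear time a full binary tree $T$ over a fixed alphabet, with $O(|I|)$ nodes and height $O(\log|I|)$, whose leaves include the objects of $I$. For each MSO formula $\psi$ on $\hat I$, there is a deterministic bottom-up automaton, independent of $I$, that accepts $T$ with an assignment marked on its object leaves exactly when the assignment satisfies $\psi$.*

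*If $I$ has pathwidth at most $k$, the height bound can be replaced by the condition that all nodes are at bounded distance from one path.*

*Proof.* The structure $\hat I$ has linear size and can be computed by radix sorting. Its treewidth is at most $k+1$: for each tuple, duplicate a bag containing its entries and add the tuple to the copy. The same argument applies to pathwidth.

For fixed width, tree and path decompositions can be computed in linear time [Bod96]. A tree decomposition of width $k'$ can be converted in linear time into a binary one of logarithmic height and width at most $3k'+2$ [BH98]. We skip this conversion in the pathwidth case.

For each object, choose a bag containing it, and attach a leaf that copies the bag and designates the object. Each bag receives boundedly many leaves, so the tree can be made full binary at constant overhead. On the usual finite-alphabet encoding of this decomposition, MSO formulas with free variables translate to tree automata [Cou90, FFG02], which we determinize. ∎

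Every gate will be *placed* at a node of $T$. The inputs $x_F,\bar x_F$ are placed at the leaf of the tuple of $F$. A *pass* traverses $T$ bottom-up or top-down. It adds boundedly many gates at each node, whose operands are existing gates at that node or its neighbors.

A bounded number of passes takes linear time and gives depth proportional to the height of $T$. It also gives bounded treewidth: take as the bag of $v$ all gates at $v$ and its neighbors.

### B.2 Basic operations

**Atoms.** Suppose each value $P_j(o)$ is held by a gate at leaf $o$. States are pairs consisting of a state of the automaton for $\psi$ and a type. At an object leaf $o$, the weight of $(s,U)$ is $\sum_Z\prod_{j\in Z}P_j(o)$. The sum is over the sets $Z\subseteq\{1,\dots,r\}$ such that the automaton enters $s$ when $o$ is marked by the variables in $U$ and by the $Y_j$ with $j\in Z$. At other leaves, only $U=Z=\emptyset$ is used.

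An internal weight is $1$ if it describes a transition, which must be accepting at the root, and $0$ otherwise. By determinism, each satisfying choice of $Y_1,\dots,Y_r$ is counted once.

**Products.** Use pairs of states whose types agree on the common variables. Take the union of the types and the product of the weights. Runs then correspond to pairs of runs inducing compatible assignments.

**Sums.** The constant function $1$ has a representation with one state of each permitted type. Multiplying by it, we may assume that both summands have the same variables. Take the disjoint union of their states, and give weight $0$ to triples that mix the two representations.

**Summing out a variable.** Delete the variable from all types. Give weight $0$ to the triples that satisfy the type condition only after this deletion. The remaining runs are the old runs, now grouped by their assignment to the other variables.

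**Extracting values.** Let $v_1,v_2$ be the children of $v$. For states of type $\emptyset$, set $\mathrm{in}_v(s)=\lambda_v(s)$ at leaves, and
$$\mathrm{in}_v(s)=\sum_{s_1,s_2}\lambda_v(s,s_1,s_2)\,\mathrm{in}_{v_1}(s_1)\,\mathrm{in}_{v_2}(s_2).$$
For states of type $V$, set $\mathrm{out}=1$ at the root, and
$$\mathrm{out}_{v_1}(s_1)=\sum_{s,s_2}\mathrm{out}_v(s)\,\lambda_v(s,s_1,s_2)\,\mathrm{in}_{v_2}(s_2),$$
with the symmetric formula for $v_2$. This takes two passes. If $V=\emptyset$, the represented value is the sum of the inside values at the root. Otherwise,
$$f(o,\dots,o)=\sum_{s\text{ of type }V}\mathrm{out}_o(s)\lambda_o(s)$$
can be computed at leaf $o$.

### B.3 Proof of Lemma 4.2

**A sparse graph.** Let $f$ have variables $x,y$. We define a weighted digraph $D$. Each object is a vertex, placed at its leaf. For each non-root node $v$ and each state $s$ at $v$ of type $\{x\}$ or $\{y\}$, there is a vertex $(v,s)$, placed at the parent of $v$.

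At an object $o$, add a loop of weight $f(o,o)$. Also add edges of weight $\lambda_o(s)$, from $o$ to $(o,s)$ when $s$ has type $\{x\}$, and from $(o,s)$ to $o$ when $s$ has type $\{y\}$.

At an internal node $v$, add the following edges, together with those obtained by exchanging the roles of the children. The first two kinds are omitted at the root.

| Edge | Types of its endpoints | Weight |
|---|---|---|
| $(v_1,s_1)\to(v,s)$ | $\{x\},\{x\}$ | $\sum_{s_2}\lambda_v(s,s_1,s_2)\,\mathrm{in}_{v_2}(s_2)$ |
| $(v,s)\to(v_1,s_1)$ | $\{y\},\{y\}$ | $\sum_{s_2}\lambda_v(s,s_1,s_2)\,\mathrm{in}_{v_2}(s_2)$ |
| $(v_1,s_1)\to(v_2,s_2)$ | $\{x\},\{y\}$ | $\sum_s\mathrm{out}_v(s)\,\lambda_v(s,s_1,s_2)$ |

Consider a nonempty walk from object $a$ to object $b$ with no object in its interior. If $a=b$, it is the loop. Otherwise, it climbs from $a$, crosses between the children of the lowest common ancestor, and descends to $b$. It chooses the states of a run along that path, and its weight sums over all choices elsewhere. These walks therefore have total weight $f(a,b)$.

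Cutting at objects, we see that $f^*(a,b)$ is the total weight of all walks from $a$ to $b$ in $D$.

**First arrivals.** Edges of $D$ join vertices placed at equal or adjacent nodes. Let $E_{uv}$ be the matrix of edge weights from the vertices at $u$ to those at $v$. For adjacent $u,v$, let $W_{u|v}$ sum the walks between vertices at $u$ that stay on $u$'s side of the tree edge $uv$. Cutting at each visit to $u$ gives
$$W_{u|v}=\Big(E_{uu}+\sum_{u'\text{ adjacent to }u,\ u'\ne v}E_{uu'}W_{u'|u}E_{u'u}\Big)^*.$$
Define $W_u$ by the same formula with all neighbors included. It sums all walks between vertices at $u$.

A bottom-up pass computes $W_{u|v}$ when $v$ is the parent of $u$, and a top-down pass computes the other matrices. Each matrix star takes boundedly many gates. To compute it, apply Kleene's recurrence $M'[i,j]=M[i,j]+M[i,t]M[t,t]^*M[t,j]$ for each index $t$, then add the identity matrix. This counts each walk once.

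Put $J_{uv}=W_{u|v}E_{uv}$. If $a=u_0,\dots,u_r=b$ is the path in $T$, cutting a walk at its first arrival at each $u_j$ gives
$$f^*(a,b)=\big(J_{u_0u_1}J_{u_1u_2}\cdots J_{u_{r-1}u_r}W_b\big)[a,b].\tag{1}$$

**The representation.** Write $v'$ for the parent of $v$. Subject to the restrictions at the root and at non-object leaves, give $v$ the following states:

- one state of type $\emptyset$, and one of type $\{x,y\}$;
- one state of type $\{x\}$ for each vertex placed at $v'$;
- one state of type $\{y\}$ for each vertex placed at $v$.

At an object leaf $o$, the $\{x\}$-state $\xi$ has weight $J_{oo'}[o,\xi]$. The states of types $\{y\}$ and $\{x,y\}$ have weight $W_o[o,o]$. At an internal node $v$, the weight is:

- $J_{vv'}[\xi,\eta]$ if a child has $\{x\}$-state $\xi$ and $v$ has $\{x\}$-state $\eta$;
- $J_{vu}[\xi,\eta]$ if a child $u$ has $\{y\}$-state $\eta$, and either $v$ has $\{y\}$-state $\xi$ or the other child has $\{x\}$-state $\xi$.

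All other weights are $1$. The sum over the runs inducing $(a,b)$ is the expansion of (1). ∎

### B.4 Proof of Theorem 4.3

Process $e_1,\dots,e_m,e_0$ in this order. Build a representation of each by structural induction, using Section B.2 and Lemma 4.2. After processing $e_i$ with $i\ge1$, extract the values $P_i(o)$ at their leaves. Finally, extract the value of $e_0$.

The numbers of states and passes depend only on $k$ and $q$, so Section B.1 gives the bounds. Only Lemma 4.2 creates star gates. ∎

## C Proofs for Section 5

### C.1 Local systems of equations

A *supersolution* of a polynomial system $\mathbf z=F(\mathbf z)$ is a vector with $F(\mathbf z)\le\mathbf z$.

**Lemma C.1.** *Let $q$ be a fixed recursive query, and let $K$ be absorptive or periodic. From $T$, one can build in linear time a system with boundedly many unknowns at each node, such that:*

- *each right-hand side is an input, a constant, an unknown, or a sum or product of two unknowns;*
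- *each equation involves only unknowns at its own node and its neighbors;*
- *under every valuation $\nu$ in $K$, the least supersolution exists, and a designated coordinate equals $\nu(\mathrm{Prov}(q,I))$.*

*The same system works for all absorptive semirings.*

*Proof.* Regard the values $P_i(o)$ as additional inputs. Use Appendix B to compute all $e_i(o)$ and $e_0$, and replace star gates by their specializations in $K$. Let $\Phi$ be the map $(P_i(o))\mapsto(e_i(o))$ over $\mathbb S$, and let $\Phi_K$ be the map computed over $K$. Then $\nu\circ\Phi=\Phi_K\circ\nu$.

The image under $\nu$ of the least fixpoint of $\Phi$ is thus a fixpoint of $\Phi_K$, equal to $\sup_j\Phi_K^j(0)$. Hence it is the least supersolution for $\Phi_K$.

Introduce an unknown for each gate, with that gate's defining equation. For the additional input $P_i(o)$, use the equation setting it equal to the gate for $e_i(o)$. The gate values at the fixpoint above form a solution. Conversely, by induction along the circuit, any supersolution restricts to a supersolution for $\Phi_K$, and so dominates these gate values. ∎

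### C.2 Proof of Theorem 5.1

Let $K$ satisfy $x^p=x^{p'}$. We store each right-hand side as a polynomial in the unknowns, with gates as coefficients and with all exponents reduced below $p'$.

Consider an equation $z=f(z,\mathbf y)$. For fixed $\mathbf y$, the iterates of $f(\cdot,\mathbf y)$ from $0$ increase within the subsemiring generated by its at most $p'$ coefficients. They therefore stabilize after a number of steps depending only on $K$. Performing that many iterations symbolically gives a polynomial $g(\mathbf y)$, whose value is always the least $z$ with $f(z,\mathbf y)\le z$.

Substitute $g$ for $z$ in the other equations. If $(z,\mathbf y)$ is a supersolution of the old system, then $z\ge g(\mathbf y)$, and $\mathbf y$ is a supersolution of the new one. If $\mathbf y$ is a supersolution of the new system, then $(g(\mathbf y),\mathbf y)$ is one of the old system. Since $g$ is monotone, elimination preserves the least supersolution.

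Eliminate the unknowns bottom-up. When the descendants of $v$ have been processed, the equations at $v$ involve only unknowns at $v$ and its parent. The unknowns at $v$ also occur only in equations at those two nodes. Thus the substitutions preserve locality and involve polynomials with boundedly many coefficients.

This is one pass. A top-down pass evaluates the stored polynomials $g$ and recovers all coordinates. The bounds follow from Section B.1. ∎

### C.3 Proof of Proposition 5.2

Start with all unknowns of Lemma C.1 at zero. An *update* replaces one unknown by the current value of its right-hand side, and costs at most one gate. Values increase and stay below the least supersolution. The *dependency graph* has an edge from each unknown to every unknown whose equation uses it.

We claim that a sequence of updates reaches the least supersolution if it contains every simple path of this graph as a subsequence. Consider derivation trees of the system, which choose one operand of a sum and both operands of a product. By absorption, a tree repeating an unknown on a branch is dominated by a smaller tree. The sums of the weights of the repetition-free trees therefore form a supersolution.

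Given such a tree, assign to each node the first update of its unknown after the updates assigned to all its children. This update exists, since it ends the greedy match of some path from a leaf to that node. By induction, the value after this update dominates the weight of the subtree. Addition is idempotent, so the claim follows.

**(a)** With $M=O(n)$ unknowns, $M$ rounds of all updates suffice.

**(b)** Use the second part of Lemma B.1. Group the unknowns by their nearest node on the distinguished path. We get $O(n)$ groups on a line, each of size at most a constant $m_0$, with dependencies only within a group or between consecutive groups. Pad the number of groups to a power of two.

An *$m$-walk* is a sequence of positions that moves by at most one at each step and contains each position at most $m$ times. A simple dependency path projects to an $m_0$-walk. After adding a straight prefix, it becomes an $(m_0+1)$-walk from the left end.

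For an interval $J$, we construct a word $U_m(J)$ containing as subsequences all $m$-walks in $J$ that start at its left end. Write $\bar U_m(J)$ for the symmetric construction from the right end. Let $U_0$ be empty, and let $U_m(\{j\})$ consist of $m$ copies of $j$. If $J$ has halves $J_1,J_2$, set
$$Z=U_{m-1}(J_2)\,\bar U_{m-1}(J_1),\qquad U_m(J)=U_m(J_1)\,Z^m\,U_m(J_2)\,Z^m.$$

To verify this, cut a walk into maximal pieces lying in one half. The initial piece fits in $U_m(J_1)$. If there are other pieces, the initial one covers $J_1$, so all later pieces in $J_1$ are $(m-1)$-walks. There are at most $m$ pieces in $J_2$. One that reaches farthest covers the positions of all the others, so those others are $(m-1)$-walks too. The displayed word accommodates these pieces in order.

The lengths satisfy $u_m(L)\le2u_m(L/2)+4m\,u_{m-1}(L/2)$, whence $u_m(L)=O(L\log^{m-1}L)$. Take $m=m_0+1$, and replace each letter by the updates of its group. ∎

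### C.4 Proof of Theorem 5.3

Fix $d\ge9$. We first define the instances and prove a lower bound on sequences of monotone Boolean functions. We then extract such a sequence from any small tropical circuit, and finally transfer the bound to other semirings.

#### The instances

Take the complete $d$-ary tree of height $h$. The digraph $H$ has two vertices $v^-,v^+$ for each tree node $v$, and the following edges:

- for each leaf $i$, the *leaf edge* $i^-\to i^+$;
- for each child $c$ of a node $v$, the edges $v^-\to c^-$ and $c^+\to v^+$;
- for each ordered pair of distinct siblings $c,c'$, the edge $c^+\to c'^-$.

Let $V$ be its vertex set. Let $s$ and $t$ be the minus and plus vertices of the root.

For $h\ge1$, put $w=\lceil2h\log_2d\rceil$. Subdivide each edge into $3w$ *steps*. The *owner* of a step is the target of the edge of $H$ that it subdivides.

The instance $I_h$ has two elements $u^0,u^1$ for every vertex $u$ of the subdivided graph. Its facts are $A(s^0)$, $A(s^1)$, $G(t^0)$ and, for each step $u\to v$, the four facts
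$$R(v^b,u^b,u^{b'},u^{b'})\qquad(b,b'\in\{0,1\}).$$
We call $b$ the *track* of this fact and $b'$ its *choice*. The track of $A(s^b)$ is $b$.

For fixed $d$, we have $|I_h|=\Theta(hd^h)$. A tree decomposition of $H$ is obtained by putting the vertices of each tree node and its children in one bag, of size at most $2d+2$. Subdivision only requires extra bags of size three. Doubling the vertices gives treewidth at most $4d+3$.

#### Sequences serving all tours

The only *tour* of a leaf is its leaf edge. A tour of an internal node $v$ is a path from $v^-$ to $v^+$ that follows tours of a nonempty sequence of distinct children. Tours are simple paths. Unless stated otherwise, a tour is a tour of the root.

For a leaf $i$ visited by a tour $\pi$, let $\mathrm{Pre}(\pi,i)$ be the vertices of $\pi$ up to $i^+$, and $\mathrm{Post}(\pi,i)$ its vertices from $i^+$ on. Both sets contain $i^+$.

**Definition C.2.** A monotone function $\phi:2^V\to\{0,1\}$ *serves* $(\pi,i)$ if
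$$\phi(\mathrm{Pre}(\pi,i))=1\quad\text{and}\quad\phi(V\setminus\mathrm{Post}(\pi,i))=0.$$
A sequence of such functions *serves* $\pi$ if it has a subsequence with one term for each leaf of $\pi$, serving these leaves in order.

Write $[d]=\{1,\dots,d\}$. For a monotone $\psi:2^{[d]}\to\{0,1\}$ and a set $D\subseteq[d]$, call $c\in D$ *critical* for $(\psi,D)$ if some $B\subseteq D\setminus\{c\}$ satisfies
$$\psi(B\cup\{c\})=1\quad\text{and}\quad\psi\big(B\cup([d]\setminus D)\big)=0.$$

**Lemma C.3.** *If $D$ contains each element independently with probability $1/4$, the expected number of critical elements is at most $1/4$.*

*Proof.* For a subset $\mathcal A$ of a Boolean cube, let $\mathcal F(\mathcal A)$ be the family of coordinate sets $E$ such that some way of fixing the coordinates in $E$ gives a subcube contained in $\mathcal A$. This family is upward closed. The reverse Sauer inequality [BR95] states that $|\mathcal F(\mathcal A)|\le|\mathcal A|$.

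We recall its proof. Dimension zero is immediate. Otherwise, split $\mathcal A$ into $\mathcal A_0,\mathcal A_1$ along the last coordinate. Members of $\mathcal F(\mathcal A)$ avoiding that coordinate lie in $\mathcal F(\mathcal A_0)\cap\mathcal F(\mathcal A_1)$. The other members, with that coordinate removed, lie in $\mathcal F(\mathcal A_0)\cup\mathcal F(\mathcal A_1)$. Adding the two counts and applying induction proves the inequality.

Now let
$$\mathcal A_c=\{Y\subseteq[d]\setminus\{c\}:\psi(Y)=0,\ \psi(Y\cup\{c\})=1\},\qquad \beta_c=|\mathcal A_c|/2^{d-1}.$$
By monotonicity, $\beta_c$ is the inner product, under the uniform distribution, of $2\psi-1$ with the $\pm1$-valued coordinate function of $c$. These coordinate functions are orthonormal, so $\sum_c\beta_c^2\le1$.

If $c$ is critical with witness $B$, then every $Y$ between $B$ and $B\cup([d]\setminus D)$ lies in $\mathcal A_c$. Hence $D\setminus\{c\}\in\mathcal F(\mathcal A_c)$.

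The set $D\setminus\{c\}$ is distributed as the intersection of two independent uniform subsets of $[d]\setminus\{c\}$. If it belongs to $\mathcal F(\mathcal A_c)$, both subsets do, and this has probability at most $\beta_c^2$. Independently, $c\in D$ with probability $1/4$. Summing over $c$ proves the lemma. ∎

**Lemma C.4.** *If $\phi_1,\dots,\phi_N$ serves every tour at height $h$, then $N\ge(d^2/8)^h$.*

*Proof.* We use induction on $h$. For $h=0$, at least one function is needed. For $h>0$, put $\tau=\lceil(d^2/8)^{h-1}\rceil$. Identify the children of the root with $[d]$, and let $V_c$ be the vertices belonging to the subtree of child $c$. Define
$$\psi_j(U)=\phi_j\Big(\{s\}\cup\bigcup_{c\in U}V_c\Big).$$
Fix a nonempty $D\subseteq[d]$. Give index $j$ the *label* $c$ whenever $c$ is critical for $(\psi_j,D)$. An index can have several labels. We show that the total number of labels is at least $\tau|D|^2/2$.

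Order $D$ greedily, starting with $j_0=0$. At stage $a$, consider for each unchosen $c\in D$ the $\tau$-th index after $j_{a-1}$ with label $c$, or $\infty$ if there is none. Choose $c_a$ maximizing this index, and call the index $j_a$.

Fewer than $\tau$ indices strictly between $j_{a-1}$ and $j_a$ have label $c_a$. For these indices, consider the restrictions
$$Y\longmapsto\phi_j\big(Y\cup\{s\}\cup V_{c_1}\cup\dots\cup V_{c_{a-1}}\big),\qquad Y\subseteq V_{c_a}.\tag{2}$$
By induction, this sequence of restrictions fails to serve some tour $\pi_a$ of $c_a$. Let $\pi$ be the tour following $\pi_1,\dots,\pi_{|D|}$, and fix a subsequence serving $\pi$.

Suppose that $\phi_j$ serves $(\pi,i)$ for a leaf $i$ of $\pi_a$. By monotonicity,
$$\psi_j(\{c_1,\dots,c_a\})=1,\qquad\psi_j\big([d]\setminus\{c_a,\dots,c_{|D|}\}\big)=0.$$
Thus $j$ has label $c_a$, with witness $\{c_1,\dots,c_{a-1}\}$. Monotonicity also shows that its restriction (2) serves $(\pi_a,i)$.

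By induction on $a$, the index serving the last leaf of $\pi_a$ is therefore at least $j_a$. Otherwise, all indices serving its leaves would lie strictly between $j_{a-1}$ and $j_a$, contrary to the choice of $\pi_a$. In particular, every $j_a$ is finite.

By the greedy choice, each of the $|D|-a+1$ labels considered at stage $a$ occurs at least $\tau$ times in $(j_{a-1},j_a]$. Summing over $a$ gives at least $\tau|D|^2/2$ labels. This bound also holds for empty $D$.

Now choose $D$ as in Lemma C.3. Taking expectations gives
$$\frac N4\ge\frac\tau2\,\mathbb E\big[|D|^2\big]\ge\frac\tau2\Big(\frac d4\Big)^2.$$
Thus $N\ge\tau d^2/8$. ∎

#### From circuits to sequences

Let $C$ compute the provenance of $\Pi$ on $I_h$ over the tropical semiring. A valuation $\nu$ gives each fact a cost, and $C$ returns the least cost of a proof tree. Fix the cost of $G(t^0)$ to zero, replacing its input by the multiplicative unit. We then consider proof trees of $S(t^0)$.

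For each gate $g$, define a set $\mathrm{Mon}(g)$ of vectors of fact multiplicities. An input has the unit vector of its fact. The multiplicative unit has the zero vector, and the additive unit has no vector. At a sum gate, take the union of the operands' sets. At a product gate, take all sums of one vector from each operand. The value of $g$ is
$$\min_{L\in\mathrm{Mon}(g)}\langle L,\nu\rangle,\qquad\text{where }0\cdot\infty=0.$$

Every vector $M$ of the output gate has a *parse tree*, obtained by unfolding the circuit and choosing one operand at each occurrence of a sum gate. Each node of this tree carries a gate $g$ and a vector $L\in\mathrm{Mon}(g)$ with $L\le M$. Replacing its subtree gives the *exchange property*:
$$M-L+L'\text{ is a vector of the output gate, for all }L'\in\mathrm{Mon}(g).\tag{3}$$

A vector *uses* a step if it contains one of that step's four facts. For $Y\subseteq V$, set $\phi_g(Y)=1$ exactly when some vector in $\mathrm{Mon}(g)$ uses fewer than $w$ steps whose owners lie outside $Y$. This function is monotone, and it does not depend on any tour.

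**Lemma C.5.** *If $C$ has fewer than $2^w$ gates, then the functions $\phi_g$, listed in a topological order of $C$, serve every tour.*

*Proof.* Fix a tour $\pi$, and write its subdivision as $s=u_0,u_1,\dots,u_m=t$. The facts of step $u_{r-1}\to u_r$ have *position* $r$, and the two $A$-facts have position $0$. We call these the facts of $\pi$. Every proof tree using only these facts has exactly $3^{m-r}$ leaves at position $r$.

*Step 1: the circuit produces certain vectors exactly.* For $\gamma\in\{0,1\}^m$, keep only the $A$-facts and, at each position $r\ge1$, the two facts with choice $\gamma_r$. There is exactly one proof tree on these facts. Let $M_\gamma$ be its vector.

Give the kept facts cost $1$ and all others cost $\infty$. Correctness of $C$ gives an output vector $M$, supported on the kept facts, with the same coordinate sum as $M_\gamma$. Next, give one kept fact cost $1$, the other kept facts cost $0$, and the rest cost $\infty$. This shows that $M\ge M_\gamma$ in that coordinate, hence in every coordinate. So $M=M_\gamma$. Fix a parse tree for each $M_\gamma$.

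*Step 2: invariants of a gate.* Suppose that $\nu$ is finite exactly on the facts of $\pi$, and gives the same cost to all proof trees on those facts. Then every $M_\gamma$ is optimal. By (3), at any node $(g,L)$ of any of our parse trees, $\langle L,\nu\rangle$ equals the value of $g$. It therefore depends only on $g$.

Let $n_r(L)$ count the facts of $L$ at position $r$, with multiplicity. Let $z_r(L)$ count those on track $1$. Giving cost $1$ to position $r$ and cost $0$ to the other positions shows that $n_r$ depends only on $g$.

For $r\ge1$, give cost $b+2b'$ to the fact at position $r$ with track $b$ and choice $b'$. Give cost $1$ to the track-$0$ facts at position $r-1$, and cost $0$ to all other facts of $\pi$. In a proof tree, the first kind of cost counts the occurrences of $S(u_{r-1}^1)$, and the second counts those of $S(u_{r-1}^0)$. The total is always $3^{m-r+1}$.

Subtracting the invariant $n_{r-1}$, we find that
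$$z_r(L)+2\gamma_r\,n_r(L)-z_{r-1}(L)\tag{4}$$
depends only on $g$. Here $(g,L)$ is any node in the parse tree of any $M_\gamma$.

*Step 3: few positions occur beyond a gap.* For a gate occurring in these trees, define its *reach* $\rho(g)$ to be the least $r$ with $n_r=0$, or $m+1$ if there is none. Call a position $r>\rho(g)$ *extra* if $n_r>0$.

We claim that $g$ determines $\gamma_r$ at every extra position. Starting from $z_{\rho(g)}=0$, we determine the $z_r$ in increasing order. If $n_r=0$, then $z_r=0$. Otherwise, (4) and $z_{r-1}$ determine $z_r+2\gamma_rn_r$. Since $0\le z_r\le n_r<2n_r$, this determines both $\gamma_r$ and $z_r$.

A gate with at least $w$ extra positions thus occurs for at most a $2^{-w}$ fraction of the vectors $\gamma$. There are fewer than $2^w$ gates. We can therefore fix a $\gamma$ whose parse tree contains only gates with fewer than $w$ extra positions.

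*Step 4: a branch with small jumps.* Reach is unchanged at a sum node. Consider a product node of reach $\rho$, and let $\rho'\le\rho$ be the larger reach of its two children. Every position in $[\rho',\rho)$ is extra for one of the children. Hence $\rho-\rho'<2w$.

Descend from the root, always taking a child of largest reach. Read upward, this branch has nondecreasing reach, from at most $1$ to $m+1$, with jumps smaller than $2w$.

For a leaf $i$ of $\pi$, let its leaf edge occupy positions $a+1,\dots,a+3w$. Let $(g_i,L_i)$ be the first node on the upward branch with reach greater than $a+w$. Then
$$a+w<\rho(g_i)<a+3w.$$
These reaches strictly increase along the tour. The gates $g_i$ are therefore distinct and occur in topological order.

*Step 5: the function $\phi_{g_i}$ serves $(\pi,i)$.* All steps up to position $a+3w$ have their owners in $\mathrm{Pre}(\pi,i)$. Every later position used by $L_i$ is extra, and there are fewer than $w$ of those. Thus $\phi_{g_i}(\mathrm{Pre}(\pi,i))=1$.

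Suppose, for contradiction, that some $L'\in\mathrm{Mon}(g_i)$ uses fewer than $w$ steps with owners in $\mathrm{Post}(\pi,i)$. The steps of the leaf edge have owner $i^+$, so $L'$ does not use some position $r\in\{a+1,\dots,a+w\}$. Similarly, on each edge of $H$ that is not on $\pi$ and has its target in $\mathrm{Post}(\pi,i)$, we can choose a step that $L'$ does not use.

Give the facts of these chosen steps cost $\infty$. Give the facts at position $r$ cost $1$, and all other facts cost $0$. By (3), the circuit returns at most
$$\langle M_\gamma-L_i+L',\nu\rangle=3^{m-r}-n_r(L_i)<3^{m-r},$$
where the strict inequality holds because $r<\rho(g_i)$.

On the other hand, consider any proof tree of finite cost. For $j\ge r$, each occurrence of $S(u_j^b)$ must be derived using a fact at position $j$. If $u_j$ is a subdivision vertex, it has no other incoming step. Otherwise, $u_j\in\mathrm{Post}(\pi,i)$, and arriving by another edge would use every step of that edge, including one of infinite cost.

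Starting from the root $S(u_m^0)$, the tree therefore uses at least $3^{m-r}$ facts at position $r$. This contradicts the correctness of $C$. Hence $\phi_{g_i}(V\setminus\mathrm{Post}(\pi,i))=0$. ∎

#### End of the proof

We have $2^w\ge d^{2h}\ge(d^2/8)^h$. By Lemmas C.4 and C.5, every tropical circuit for $\Pi$ on $I_h$ therefore has at least
$$(d^2/8)^h=(d^h)^{\,2-3/\log_2d}$$
gates. Since $d^h=\Theta(|I_h|/\log|I_h|)$, this is the stated bound.

Finally, let $K$ be absorptive and not periodic. We show that any circuit computing a series over $K$ also computes it over the tropical semiring. Suppose that, under some tropical valuation, the circuit and the series have different values. Call the smaller value $a$ and the larger one $b$, which may be $\infty$.

Since $K$ is not periodic, there is $x\in K$ with $x^a\ne x^{a+1}$. By absorption, the map $j\mapsto x^j$, with $x^\infty=0$, is a homomorphism from the tropical semiring to $K$. It commutes with the evaluation of the circuit. It also commutes with the evaluation of the series, which is a finite sum of minimal monomials.

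Correctness over $K$ then gives $x^a=x^b\le x^{a+1}\le x^a$, a contradiction. So the lower bound holds over $K$. ∎
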